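# Fluctuation Formulas and the Susceptibility of the Two-Dimensional One-Component Plasma for β ≤ 2

Claude

*Autonomous unpublished manuscript*

> The neutral two-dimensional one-component plasma is considered at coupling $0<\beta\le2$ in a bounded uniform domain (for example a Lipschitz domain or the Koch snowflake). The wall is hard or of microscopic thickness, and the background density is bounded above and below. The variance of a linear statistic is bounded, uniformly in $N$, by a multiple of the Dirichlet integral of the test function. Whenever this integral is finite, the centred statistic obeys a central limit theorem with the variance predicted by macroscopic electrostatics. For the dipole moment this proves the shape dependent susceptibility of Choquard, Piller and Rentsch in this range of $\beta$. The potential at any point of the plasma or its wall where the background is continuous is shown to be asymptotically Gaussian with variance $(\log N)/2\beta$.

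## 1 INTRODUCTION

The two-dimensional one-component plasma consists of $N$ unit charges $\lambda_1,\dots,\lambda_N\in\mathbb C$ in a neutralizing background $N\rho$, where $\rho$ is a probability density on a domain $G$. At inverse temperature $\beta$ its probability density function (p.d.f.) is proportional to
$$\prod_{l=1}^N w_N(\lambda_l)\exp\Big(-\beta N\int_G\log|\lambda_l-\lambda|\,\rho(\lambda)\,d^2\lambda\Big)\prod_{1\le j<k\le N}|\lambda_k-\lambda_j|^\beta .\tag{1.1}$$
The factor $w_N$ describes the wall. For a hard wall it is the indicator function of $G$.

If the plasma responds to external fields as a conductor occupying $G$, then a linear statistic $A[f]=\sum_j f(\lambda_j)$ should be asymptotically Gaussian with variance
$$\sigma^2[f]=\frac1{2\pi\beta}\int_{\mathbb C}|\nabla f^G|^2 .\tag{1.2}$$
Here $f$ belongs to the space $\mathcal D$ of real functions in $H^1_{\rm loc}(\mathbb C)$ with finite Dirichlet integral. The function $f^G$ has the least Dirichlet integral among the members of $\mathcal D$ equal to $f$ almost everywhere on $G$.

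For the dipole moment this prediction is due to Choquard, Piller and Rentsch [1], who verified it for the hard wall disc at $\beta=2$. It was developed in general by Jancovici [2] and Forrester [3]. Baker and Forrester [4] computed the distributions of the dipole moment and the potential for some one-dimensional log-gases. They observed that their dipole variance is the prediction of [1] for an ellipse of zero width. The plasma formula served there as a physical input, and our aim is to prove it.

Rigorous results on (1.2) mostly concern a smooth confining potential in place of a wall. For $\beta=2$ they are due to Rider and Virág [5] and to Ameur, Hedenmalm and Makarov [6]. For all $\beta>0$ they are due to Leblé and Serfaty [7] and, in the bulk, to Bauerschmidt, Bourgade, Nikula and Yau [8]. See also [9] for small $\beta$. These works require a regular test function and background, and a regular boundary if the test function meets it. The change of variables in [7] moves the edge of the plasma, which a hard wall forbids. We know of no proof of (1.2) for the neutral plasma with a hard wall of general shape, even at $\beta=2$.

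We make the following assumptions throughout.

**(A1)** $G$ is a bounded uniform domain. That is, for some $\epsilon_0\in(0,1]$, any two points $\lambda,\lambda'\in G$ are joined by an arc in $G$ of length at most $|\lambda-\lambda'|/\epsilon_0$, along which the distance to $\partial G$ is at least $\epsilon_0$ times the arc length to the nearer end.

**(A2)** $\rho$ is measurable, and $0<\rho_-\le\rho\le\rho_+<\infty$ on $G$.

**(A3)** $w_N=1$ on $G$, and $0\le w_N\le C_0\exp(-c_0\sqrt N\,{\rm dist}(\cdot,G))$ for fixed $C_0,c_0>0$.

Condition (A1) admits all bounded Lipschitz domains, with or without holes, and all quasidiscs. Condition (A3) admits the hard wall, and also the quadratic confinement of the Ginibre ensemble.

**Theorem 1.1** *Let $0<\beta\le2$ and assume (A1)–(A3). There is a constant $C$ such that for all $N\ge2$ and $f\in\mathcal D$*
$${\rm Var}\,A[f]\le C\int_{\mathbb C}|\nabla f|^2 .$$

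**Theorem 1.2** *Under the same assumptions, for every $f\in\mathcal D$ we have ${\rm Var}\,A[f]\to\sigma^2[f]$, and $A[f]-\mathbb EA[f]$ converges in law to a centred Gaussian of variance $\sigma^2[f]$.*

For a hard wall the admissible test functions are thus all of $H^1(G)$, which is exactly the class on which (1.2) is finite. The potential statistic, studied by Alastuey and Jancovici [10], lies just outside this class.

**Theorem 1.3** *Under the same assumptions, let $\lambda_0\in\overline G$ and suppose that $\rho(\lambda)$ has a limit as $\lambda\to\lambda_0$ in $G$. Then $-\sum_j\log|\lambda_j-\lambda_0|$ has variance asymptotic to $(\log N)/2\beta$. After centring and normalization it converges in law to a standard Gaussian.*

For bulk points of the Ginibre ensemble much finer results are known [11]. For quadratic confinement and general $\beta$ the maximum of the regularized potential is found in [12]. In Theorem 1.3 the point may also be a corner, or lie on a fractal wall.

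The restriction $\beta\le2$ enters only through a resampling inequality. This comes from the theory of log-concave polynomials [13,14], and was recently applied by Zhang [15] to the loop equation of the Gaussian $\beta$-ensemble on the line. The new step is to write the electric field as a divergence plus an almost local remainder. We do this with a displacement field that depends on the configuration and never touches the wall. We do not prove the theorems for $\beta>2$, and we do not evaluate $\mathbb EA[f]$.

Section 2 contains the resampling inequality and some local bounds valid up to the wall. Theorem 1.1 is proved in Section 3, and Theorems 1.2 and 1.3 in Section 4. The susceptibility is computed in Section 5.

## 2 FINITE $N$ INEQUALITIES FOR THE PLASMA

### 2.1 Microscopic units

In Sections 2–4 we put $z_j=\sqrt N\lambda_j$ and
$$\Lambda=\sqrt N G,\quad b(z)=\rho(z/\sqrt N)1_\Lambda(z),\quad w(z)=w_N(z/\sqrt N),\quad d(z)={\rm dist}(z,\Lambda).$$
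Test functions are rescaled in the same way, which preserves Dirichlet integrals. The p.d.f. becomes $Z^{-1}W\prod_l w(z_l)$, where
$$W=\prod_l e^{-\beta U(z_l)}\prod_{j<k}|z_k-z_j|^\beta,\qquad U=\log|\cdot|*b .$$

We write $D(a,r)$ for an open disc and $n(a,r)$ for the number of particles in it. The norm of $L^2(\mathbb C)$ is $\|\cdot\|$. For a random variable $Y$ we put $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and ${\rm sd}\,Y=\|Y-\mathbb EY\|_2$. Constants $C,c>0$ depend only on $\beta$ and the data in (A1)–(A3). Vectors in the plane are identified with complex numbers.

Let $t_0=\min(\frac12,\frac16{\rm diam}\,G)$. Every $a\in\overline\Lambda$ is the initial point of a 1-Lipschitz curve $\gamma$ with
$$D(\gamma(t),\epsilon_0t)\subset\Lambda,\qquad 0<t\le t_0\sqrt N.\tag{2.1}$$
For $a\in\Lambda$, join $a$ by (A1) to a point at distance at least $\frac13{\rm diam}\,\Lambda$. For $a\in\partial\Lambda$, take a limit of such curves. In particular
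$$\Lambda\cap D(a,r)\ \text{ contains a disc of radius }\epsilon_0t_0r\qquad(a\in\overline\Lambda,\ 1\le r\le\sqrt N).\tag{2.2}$$
By the Lebesgue density theorem, $\partial G$ therefore has zero area.

We also use the theorem of Jones [16] that a uniform domain has a bounded extension operator $H^1(G)\to H^1(\mathbb C)$. Together with the resulting Poincaré inequality on $G$, it shows that every real $h\in H^1(G)$ has an extension in $\mathcal D$ with
$$\int_{\mathbb C}|\nabla h|^2\le C\int_G|\nabla h|^2.\tag{2.3}$$

### 2.2 A resampling inequality for $\beta\le2$

The next result is the planar form of [15, Proposition 2.6]. We give a direct proof by the local-to-global method of [17].

**Proposition 2.1** *Let $0<\beta\le2$, and let $F$ be a symmetric square integrable function of the particles. If $F^{(j)}$ does not depend on $z_j$, for $j=1,\dots,N$, then*
$${\rm Var}\,F\le\mathbb E\sum_{j=1}^N|F-F^{(j)}|^2.\tag{2.4}$$

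*Proof.* Consider $n\ge2$ particles with law proportional to $\prod_{j<k}|z_k-z_j|^\beta\prod_l d\mu(z_l)$, where $\mu$ is any absolutely continuous measure with finite moments. Conditioning on some of the particles gives a law of the same form. We first show by induction on $n$ that
$${\rm Cov}(g(z_1),g(z_2))\le0\tag{2.5}$$
for real square integrable $g$.

For $n=2$ we may take $g$ bounded and subtract a constant so that $\int g\,d\mu=0$. For $\beta\le2$ the kernel $|z-z'|^\beta$ is negative semidefinite on measures of total mass zero [18]. Hence $\mathbb Eg(z_1)g(z_2)\le0$, which gives (2.5).

For $n\ge3$ define the self-adjoint contraction $Mg(z_1)=\mathbb E[g(z_2)\,|\,z_1]$. Conditioning on $z_3$ and using the induction hypothesis gives $\langle g,Mg\rangle\le\langle Mg,Mg\rangle$. So the spectrum of $M$ lies in $[-1,0]\cup\{1\}$. If $Mg=g$ then $g(z_1)=g(z_2)$ almost surely. This forces $g$ to be constant, since the law of $(z_1,z_2)$ is equivalent to $\mu\otimes\mu$. Thus $M\le0$ on functions of mean zero, which is (2.5).

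Now take $F$ real, as we may. Put $F_k=\mathbb E[F\,|\,z_1,\dots,z_k]$ and $v_k=\mathbb E(F_k-F_{k-1})^2$. With $z_1,\dots,z_{k-1}$ fixed, write $g(z_k)=F_k-F_{k-1}$. Since $F_{k+1}$ is symmetric in $z_k,z_{k+1}$, (2.5) gives
$$0\le\mathbb E\big(F_{k+1}-F_{k-1}-g(z_k)-g(z_{k+1})\big)^2\le(v_k+v_{k+1})-4v_k+2v_k .$$
Hence $v_k\le v_{k+1}$ and ${\rm Var}\,F\le Nv_N$. By symmetry $v_N\le\mathbb E|F-F^{(j)}|^2$ for each $j$. ∎

### 2.3 Local bounds for general $\beta$

Fix a smooth radial probability density $\eta$ supported in $D(0,1)$. Define
$$\nu=\sum_j\delta_{z_j}-b,\qquad \phi=\eta*\log|\cdot|*\nu,\qquad \mathcal E=2\partial\phi ,$$
so that $\phi$ and $\mathcal E$ are, up to sign, the smoothed potential and complex field. Put
$$L=\log N+\sup|\phi|+\sup_a n(a,1)+\max_j d(z_j).$$

**Proposition 2.2** *For any $\beta>0$ and $1\le q<\infty$ the following hold.*

*(a) The particle density is at most $Cw$, and $\mathbb E\,n(a,1)e^{\beta n(a,1)}\le C\int_{D(a,1)}w$ for all $a\in\mathbb C$.*

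*(b) Let $\mathcal E^*(a,r)$ equal $\sup_{D(a,r)}|\mathcal E|$ if $n(a,r)\ge1$, and zero otherwise. Then $\|\mathcal E^*(a,r)\|_q\le C_qr^4$ for $r\ge1$.*

*(c) If $D(a,r)\subset\Lambda$ then $\mathbb P(n(a,r)\le1)\le Ce^{-cr^2}$.*

*(d) $\|L\|_q\le C_q\log N$.*

The tools in the proof are the relocation of one particle, averaging over circles and the maximum principle. They are used for smooth confinement by Ameur [19] and Thoma [20].

*Proof.* Moving $z_j$ to $\zeta$ multiplies $W$ by $e^{\beta X_j(\zeta)}$, where
$$X_j(\zeta)=\sum_{k\ne j}\log\frac{|\zeta-z_k|}{|z_j-z_k|}-U(\zeta)+U(z_j).$$
Put $u(\zeta)=NZ^{-1}\int W(\zeta,z_2,\dots,z_N)\prod_{l\ge2}w(z_l)\,d^2z_l$, so that the particle density is $uw$. For a Borel set $B$ and a measurable map $z\mapsto\zeta(z)$,
$$\mathbb E\sum_{z_j\in B}e^{\beta X_j(\zeta(z_j))}=\int_Bw(z)\,u(\zeta(z))\,d^2z.\tag{2.6}$$
By Jensen's formula,
$$\frac1{2\pi}\int_0^{2\pi}X_j(z_j+re^{i\theta})\,d\theta\ge\sum_{k\ne j}\log^+\frac r{|z_k-z_j|}-Cr^2.\tag{2.7}$$

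(a) The function $u$ is continuous and positive, and by neutrality it tends to zero at infinity. Moreover $\log u+\beta U$ is subharmonic, being the logarithm of an average of functions $|\text{polynomial}|^\beta$. So $u$ attains its maximum $u^*$ at some $a^*\in\overline\Lambda$.

If $z_j\in D(a,1)$, the right side of (2.7) with $r=6$ is at least $n(a,1)-C$. Convexity of the exponential and (2.6) then give
$$\mathbb E\,n(a,1)e^{\beta n(a,1)}\le Cu^*\int_{D(a,1)}w.\tag{2.8}$$
Since $\Delta\log u\ge-C$, the nonnegative function $\log(u^*/u)$ has integral at most $C$ over $D(a^*,1)$. By (2.2) and Jensen's inequality,
$$m:=\mathbb E\,n(a^*,1)\ge\int_{\Lambda\cap D(a^*,1)}u\ge cu^* .$$
Now (2.8) gives $me^{\beta m}\le Cm$. So $m$ and $u^*$ are bounded, and (a) follows.

For the remaining parts define
$$T(a,y)=\max_{z_j\in D(y,1)}\int_{D(a,3)}X_j^+ ,$$
with $T=0$ if $D(y,1)$ is empty. By (2.6), (a) and Jensen's inequality, $\mathbb Ee^{cT(a,y)}\le C$ for all $a,y$. From (2.7),
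$$\int_{D(z_j,r)}|X_j|\le Cr^4+2\int_{D(z_j,r)}X_j^+.\tag{2.9}$$
Note also that for each $j$
$$\phi=\eta*X_j+(\eta*\log|\cdot|)(\cdot-z_j)+{\rm const}.\tag{2.10}$$

(b) Take $z_j\in D(a,r)$. By (2.10), and (2.9) with radius $3r$, we have $\mathcal E^*(a,r)\le Cr^4+C\sum T(y,y')$. The sum is over the $O(r^4)$ pairs $y,y'\in\mathbb Z^2\cap D(a,5r)$. This proves (b).

(c) For a sufficiently large constant $C_1$, a union bound shows that
$$T_a=\sup_{y\in\mathbb Z^2}\big[T(a,y)+T(y,y)-C_1\log(2+|a-y|)\big]^+$$
satisfies $\mathbb P(T_a>t)\le Ce^{-ct}$. Let $S$ be the union of the closed unit discs about the particles. Then
$$\phi(\zeta)-\phi(\zeta')\le C\big(T_a+\log(2+|\zeta-\zeta'|)\big),\qquad \zeta\in D(a,1),\ \zeta'\in S.\tag{2.11}$$
To see this, choose $j$ with $|\zeta'-z_j|\le1$ and $y\in\mathbb Z^2$ with $z_j\in D(y,1)$. We have $\eta*X_j(\zeta)\le CT(a,y)$, while $|\eta*X_j(\zeta')|\le C+CT(y,y)$ by (2.9) with $r=2$. Now use (2.10).

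Suppose that $D(a,r)\subset\Lambda$ is empty, with $r\ge4$. Let $h$ be radial about $a$, with $h(a)=0$ and $\Delta h=2\pi\rho_-1_{D(a,r/2)}$. Then $\phi+h$ is superharmonic off $S$ and tends to $+\infty$. It therefore attains its minimum at some $\zeta'\in S$. With $s=|\zeta'-a|\ge r/2$, (2.11) gives
$$\frac{\pi\rho_-r^2}4\Big(\frac12+\log\frac{2s}r\Big)=h(\zeta')\le\phi(a)-\phi(\zeta')\le C\Big(T_a+\log\frac{2s}r+\log r\Big).$$
For large $r$ this forces $T_a\ge cr^2$. So the disc is empty with probability at most $Ce^{-cr^2}$. If a disc holds at most one particle, then one of two fixed disjoint subdiscs of half the radius is empty. This proves (c).

(d) The bounds on $\sup_a n(a,1)$ and $\max_jd(z_j)$ follow from (a), (A3) and a union bound. By neutrality $\phi$ is harmonic near $\infty$ on the Riemann sphere, and $\phi(\infty)=0$. By the maximum principle, its maximum is attained within distance one of $\overline\Lambda$ and its minimum is attained on $S$. It remains to apply (2.11) for $O(N)$ lattice points $a$. ∎

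From here on $0<\beta\le2$. Propositions 2.1 and 2.2(a) give
$${\rm Var}\,A[h]\le C\int|h|^2w.\tag{2.12}$$

## 3 THE VARIANCE OF A GENERAL LINEAR STATISTIC

Let $\mathcal Cg(z)=\int g(\zeta)(z-\zeta)^{-1}d^2\zeta$. Let $\psi$ be a smooth complex function supported in a fixed compact subset of $\Lambda$. We allow $\psi$ to depend smoothly on the configuration, and put
$$\delta(\psi)=\sum_j\frac{\partial}{\partial z_j}\big[\psi(z_j)\big]+\frac\beta2\sum_j\psi(z_j)\Big(\sum_{k\ne j}\frac1{z_j-z_k}-\mathcal Cb(z_j)\Big).\tag{3.1}$$
The derivative acts also on the dependence of $\psi$ on the configuration. Since $w=1$ on $\Lambda$, integration by parts gives the Ward identity
$$\mathbb E\,\delta(\psi)F=-\mathbb E\sum_j\psi(z_j)\frac{\partial F}{\partial z_j},\tag{3.2}$$
with no contribution from the wall.

### 3.1 Fluctuations of the electric field

**Proposition 3.1** *For every complex $g\in L^2(\Lambda)$, ${\rm Var}\,A[\mathcal Cg]\le C\|g\|^2$.*

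*Proof.* Write $1/z=\kappa(z)+\kappa_0(z)$ with $\kappa=\eta*(1/z)$. Both kernels are odd. The first is smooth and bounded, with $\bar\partial\kappa=\pi\eta$ and $\mathcal E=\kappa*\nu$. The second is supported in the unit disc, with $|\kappa_0(z)|\le1/|z|$.

Since $\|\kappa_0*g\|\le C\|g\|$, the statistic $A[\kappa_0*g]$ is controlled by (2.12). It remains to bound the variance of
$$F=\int_\Lambda g(a)\mathcal E(a)\,d^2a=-A[\kappa*g]+{\rm const}.$$

*Step 1: a displacement with prescribed moments.* Fix $a\in\Lambda$, and let $r$ run over the powers of two in $[1,\sqrt N]$. By (2.2) we can choose two discs of radius $cr$, at distance at least $cr$ from each other and compactly contained in $\Lambda\cap D(a,r)$. The choice can be made measurably in $a$. Let $p_1,p_2$ be smooth functions supported in these discs, with $0\le p_i\le1$ and $|\nabla p_i|\le C/r$, and equal to one on the concentric discs of half the radius. We call the latter the inner discs. Put
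$$s_i=\sum_jp_i(z_j),\qquad m_i=\frac1{s_i}\sum_jp_i(z_j)z_j .$$

Let $\vartheta$ be smooth, with $0\le\vartheta\le1$, $\vartheta=0$ on $[0,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. Define
$$\tau_r=\vartheta(s_1)\vartheta(s_2),\qquad\theta_r=\tau_r\prod_{r'<r}(1-\tau_{r'}),$$
$$\psi_{a,r}(z)=\theta_r\Big(\frac{a-m_2}{m_1-m_2}\,\frac{p_1(z)}{s_1}+\frac{m_1-a}{m_1-m_2}\,\frac{p_2(z)}{s_2}\Big),$$
with $\psi_{a,r}=0$ if $\tau_r=0$. By construction
$$\sum_j\psi_{a,r}(z_j)=\theta_r,\qquad\sum_j\psi_{a,r}(z_j)(z_j-a)=0,\qquad\sum_j|\psi_{a,r}(z_j)|\le C.\tag{3.3}$$
The coefficients of $p_1,p_2$ in $\psi_{a,r}$ are smooth symmetric functions of the particles in $D(a,r)$. They and their first derivatives in each $z_j$ are bounded by $C$. Indeed on their support $s_i\ge\frac12$ and $|m_1-m_2|\ge cr$, while the derivatives of $\tau_{r'}$ are $O(1/r')$.

*Step 2: the remainder is almost local.* Define $R_{a,r}=\frac2\beta\delta(\psi_{a,r})-\theta_r\mathcal E(a)$. With $\psi=\psi_{a,r}$, (3.1) and the first identity in (3.3) give
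$$\begin{aligned}R_{a,r}={}&\frac2\beta\sum_j\frac{\partial}{\partial z_j}[\psi(z_j)]+\frac12\sum_{j\ne k}\big(\psi(z_j)-\psi(z_k)\big)\kappa_0(z_j-z_k)\\&-\sum_j\psi(z_j)\,(\kappa_0*b)(z_j)+\sum_j\psi(z_j)\big(\mathcal E(z_j)-\mathcal E(a)\big).\end{aligned}\tag{3.4}$$
Let $R^{(k)}_{a,r}$ be the same expression for the configuration with $z_k$ deleted, the background being unchanged.

For $r\ge2$, let $\Omega_{a,r}$ be the event that one of the inner discs at scale $r/2$ holds at most one particle. Let $\Omega_{a,1}$ be the sure event. Off $\Omega_{a,r}$ we have $\tau_{r/2}=1$, even after a deletion, so $\psi_{a,r}$, $R_{a,r}$ and all the $R_{a,r}^{(k)}$ vanish. By Proposition 2.2(c), $\mathbb P(\Omega_{a,r})\le Ce^{-cr^2}$.

If $|z_k-a|>4r$, deleting $z_k$ changes neither $\psi$ nor the first three terms of (3.4). The second identity in (3.3) then gives
$$R_{a,r}-R^{(k)}_{a,r}=\sum_{j\ne k}\psi(z_j)\Big(\frac1{z_j-z_k}-\frac1{a-z_k}\Big)=\sum_{j\ne k}\frac{\psi(z_j)(z_j-a)^2}{(a-z_k)^2(z_j-z_k)},$$
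which is at most $Cr^2|z_k-a|^{-3}$ in modulus. If $|z_k-a|\le4r$, we bound $R_{a,r}$ and $R^{(k)}_{a,r}$ separately. By (3.4) each is at most $C(1+n(a,4r)^2+\mathcal E^*(a,r))$.

Put $\psi_a=\sum_r\psi_{a,r}$, $R_a=\sum_rR_{a,r}$ and
$$Y_a=C\sum_rr^3\big(1+n(a,4r)^2+\mathcal E^*(a,r)\big)1_{\Omega_{a,r}} .$$
We have shown that
$$|R_a-R_a^{(k)}|+|\psi_a(z_k)|\le\frac{Y_a}{(1+|z_k-a|)^3}.\tag{3.5}$$
By Proposition 2.2(a),(b) and Hölder's inequality, $\|Y_a\|_4\le C\sum_r r^7e^{-cr^2}\le C$.

*Step 3: resampling.* The function $(1+|z|)^{-3}$ is integrable. By the Cauchy–Schwarz inequality and Proposition 2.2(a),
$$\mathbb E\sum_k\Big(\int\frac{|g(a)|Y_a\,d^2a}{(1+|z_k-a|)^3}\Big)^2\le C\int|g(a)|^2\,\|Y_a\|_4^2\,\Big\|\sum_k\frac1{(1+|z_k-a|)^3}\Big\|_2d^2a\le C\|g\|^2.\tag{3.6}$$
Let $R=\int g(a)R_a\,d^2a$ and $v_k=\int g(a)\psi_a(z_k)\,d^2a$. From (3.5), (3.6) and Proposition 2.1,
$${\rm Var}\,R\le C\|g\|^2,\qquad\mathbb E\sum_k|v_k|^2\le C\|g\|^2.\tag{3.7}$$

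With $e_a=1-\sum_r\theta_r=\prod_r(1-\tau_r)$ we have
$$\mathcal E(a)=\tfrac2\beta\,\delta(\psi_a)-R_a+e_a\mathcal E(a).\tag{3.8}$$
If $e_a\ne0$ then an inner disc at the largest scale is empty. Since $|\mathcal E|\le CN$, Proposition 2.2(c) gives
$$\Big\|\int g(a)e_a\mathcal E(a)\,d^2a\Big\|_2\le CN^{3/2}e^{-cN}\|g\|\le C\|g\| .$$
Multiply (3.8) by $g(a)\,\overline{(F-\mathbb EF)}$, take expectations using (3.2), and integrate over $a$. As $\partial\bar F/\partial z_k=-\pi\,\overline{\eta*g}\,(z_k)$, we obtain
$${\rm Var}\,F\le C\,\mathbb E\sum_k|v_k|\,|\eta*g(z_k)|+C\|g\|\,{\rm sd}\,F\le C\|g\|^2+C\|g\|\,{\rm sd}\,F .$$
The last step uses (3.7) and the density bound. Hence ${\rm sd}\,F\le C\|g\|$. ∎

### 3.2 Proof of Theorem 1.1

For a compactly supported vector field $J\in L^2$ put $\mathcal PJ=\frac1{2\pi}{\rm Re}\,\mathcal CJ$. Then $\Delta\mathcal PJ={\rm div}\,J$, and $\nabla\mathcal PJ$ is the orthogonal projection of $J$ onto gradients.

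Let $f\in\mathcal D$. By minimality of $f^G$, the functional $h\mapsto\int\nabla f^G\cdot\nabla h$ on $\mathcal D$ depends only on the restriction of $h$ to $\Lambda$. By the scale invariant bound (2.3), it is at most $C\|\nabla f^G\|\,\|1_\Lambda\nabla h\|$. It therefore equals $\int J\cdot\nabla h$ for some $J\in L^2(\Lambda)$, and
$$f^G=\mathcal PJ+{\rm const},\qquad\|J\|\le C\|\nabla f^G\|\le C\|\nabla f\|.\tag{3.9}$$
Proposition 3.1 gives ${\rm Var}\,A[f^G]\le C\|\nabla f\|^2$. For a hard wall this finishes the proof.

In general we must also treat $h=f-f^G$, which vanishes on $\Lambda$. For $t\ge1$, cover $\{d\le t\}$ by discs $D(a,2t)$, $a\in\Lambda$, with bounded overlap. By (2.2), $h$ vanishes on a part of each disc of area at least $c\min(t^2,N)$. The Poincaré inequality on these discs gives
$$\int_{d\le t}h^2\le Ct^2\Big(1+\frac{t^2}N\Big)\int_{d\le2t}|\nabla h|^2.\tag{3.10}$$
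Summing over integer $t$, and using (A3) and (2.12), we find
$${\rm Var}\,A[f-f^G]\le C\int e^{-cd}\,|\nabla(f-f^G)|^2\le C\|\nabla f\|^2.\tag{3.11}$$
This proves Theorem 1.1. ∎

If $f$ is fixed in the original units, the middle term of (3.11) tends to zero as $N\to\infty$. This follows by dominated convergence, because $\nabla(f-f^G)=0$ almost everywhere on $\overline G$.

## 4 GAUSSIAN FLUCTUATIONS AND THE POTENTIAL STATISTIC

### 4.1 The Fourier transform of the p.d.f.

From now on $\psi\in C_c^\infty(\Lambda)$ does not depend on the configuration. As in [21,6,7], we separate a linear statistic from the Ward identity. Let $K(z,\zeta)=(\psi(z)-\psi(\zeta))/(z-\zeta)$, with $K(z,z)=0$. Then (3.1) reads
$$\delta(\psi)=-\frac\beta2A[\mathcal C(b\psi)]+Q_\psi,\tag{4.1}$$
$$Q_\psi=A[\partial\psi]+\frac\beta4\sum_{j,k}K(z_j,z_k)-\frac\beta2\sum_j\int K(z_j,\zeta)\,b(\zeta)\,d^2\zeta .$$

To estimate $Q_\psi$ we use the bound
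$$\Big|\int h\,d\nu\Big|\le CL\int\sup_{D(\zeta,2)}|\nabla^2h|\;d^2\zeta,\qquad h\in C_c^2(\mathbb C).\tag{4.2}$$
It follows on writing $h=\eta*h+(h-\eta*h)$. The first part contributes $\frac1{2\pi}\int\phi\,\Delta h$. The second is bounded at $z$ by $\sup_{D(z,1)}|\nabla^2h|$, and $|\nu|$ gives mass at most $CL$ to each unit disc.

**Proposition 4.1** *Suppose that $\psi\in C_c^\infty(\Lambda)$ is supported in $D(a,\ell)$, where $\ell\ge1$, and that $|\nabla^m\psi|\le\ell^{-1-m}$ for $m=0,1,2$. Then ${\rm sd}\,Q_\psi\le C(\log N)^3/\ell$.*

*Proof.* Deleting $z_j$ changes $Q_\psi$ by $\partial\psi(z_j)+\frac\beta2\int K(z_j,\cdot)\,d\nu$. Put $B(z)=\ell^{-1}(\ell+|z-a|)^{-1}$. Considering separately the cases $|z-a|\le2\ell$ and $|z-a|>2\ell$, Leibniz's rule gives
$$|\nabla_\zeta^mK(z,\zeta)|\le CB(z)\big(|z-\zeta|^{-m}+(1+|\zeta-a|)^{-m}\big),\qquad m=0,1,2 .$$

The support of $\nu$ lies in $D(z_j,s)$ with $s=C\sqrt N+2L$. Take a smooth cut-off equal to one for $2\le|\zeta-z_j|\le s$ and supported in $1\le|\zeta-z_j|\le2s$, with $m$-th derivatives $O(|\zeta-z_j|^{-m})$. By (4.2), its product with $K(z_j,\cdot)$ has $\nu$-integral at most $CLB(z_j)\log s$. What is left comes from $D(z_j,2)$ and is at most $CLB(z_j)$.

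The change in $Q_\psi$ is therefore at most $CL^2B(z_j)$. Since no unit disc holds more than $L$ particles, $\sum_jB(z_j)^2\le CL^2/\ell^2$. Propositions 2.1 and 2.2(d) now give the result. ∎

**Proposition 4.2** *Let $f\in\mathcal D$ be smooth and bounded, let $\psi\in C_c^\infty(\Lambda)$, and let $\sigma\ge0$. Put $F=A[f]-\mathbb EA[f]$, $\tilde P(k)=\mathbb Ee^{ikF}$ and*
$$\varepsilon_1={\rm sd}\,A[f-\mathcal P(b\psi)]+\frac{{\rm sd}\,Q_\psi}{\pi\beta},\qquad\varepsilon_2=\mathbb E\Big|\frac{A[\psi\cdot\nabla f]}{2\pi\beta}-\sigma^2\Big| .$$
*Then*
$$|{\rm Var}\,F-\sigma^2|\le\varepsilon_1\,{\rm sd}\,F+\varepsilon_2,\qquad|\tilde P(k)-e^{-\sigma^2k^2/2}|\le\varepsilon_1|k|+\tfrac12\varepsilon_2k^2 .$$

*Proof.* The real parts of (3.2) and (4.1) give, for smooth $\Phi$ with bounded derivative,
$$\big|\mathbb E\,F\Phi(F)-\sigma^2\,\mathbb E\,\Phi'(F)\big|\le\varepsilon_1\,{\rm sd}\,\Phi(F)+\varepsilon_2\sup|\Phi'| .$$
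The choice $\Phi(x)=x$ gives the first bound. The choice $\Phi(x)=e^{ikx}$ gives $|\tilde P'(k)+\sigma^2k\tilde P(k)|\le\varepsilon_1+\varepsilon_2|k|$, which integrates to the second. ∎

### 4.2 Proof of Theorem 1.2

Modulo constants, $C_c^\infty(\mathbb C)$ is dense in $\mathcal D$, and $\sigma[f]$ is continuous in the Dirichlet norm. By Theorem 1.1 we may therefore assume that $f\in C_c^\infty(\mathbb C)$.

In the original units take $J\in L^2(G)$ as in (3.9), so that $\int J\cdot\nabla f=2\pi\beta\sigma^2[f]$. Given $\epsilon>0$, by (A2) there is $\psi_0\in C_c^\infty(G)$ with $\|\rho\psi_0-J\|\le\epsilon$. We apply Proposition 4.2 to $f(z/\sqrt N)$, with $\psi(z)=N^{-1/2}\psi_0(z/\sqrt N)$ and $\sigma=\sigma[f]$.

Up to a constant, $f-\mathcal P(\rho\psi_0)=(f-f^G)+\mathcal P(J-\rho\psi_0)$. The statistic of the first term has variance tending to zero, by the remark after (3.11). That of the second has standard deviation at most $C\epsilon$, by Proposition 3.1. Proposition 4.1, with $\ell$ of order $\sqrt N$, gives ${\rm sd}\,Q_\psi\to0$. Thus $\limsup\varepsilon_1\le C\epsilon$.

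By (4.2), $A[\psi\cdot\nabla f]$ converges in $L^1$ to $\int\rho\,\psi_0\cdot\nabla f$. Thus $\limsup\varepsilon_2\le C\epsilon\|\nabla f\|$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 4.3 Proof of Theorem 1.3

Let $a=\sqrt N\lambda_0$, let $\rho_0$ be the limit of $\rho$ at $\lambda_0$, and let $\gamma$ be the curve in (2.1). We carry a unit charge along $\gamma$, spreading it as it goes. For large $N$ put $t_1=(\log N)^3$, $t_2=t_0\sqrt N$ and
$$\omega_t(z)=\frac4{(\epsilon_0t)^2}\,\eta\Big(\frac{2(z-\gamma(t))}{\epsilon_0t}\Big),\qquad J(z)=2\pi\int_{t_1}^{t_2}\omega_t(z)\Big(\gamma'(t)+\frac{z-\gamma(t)}t\Big)dt .$$
Then $J\in C_c^\infty(\Lambda)$. The integrand has divergence $-\partial_t\omega_t$, so
$$f:=\mathcal PJ=\log|\cdot|*(\omega_{t_1}-\omega_{t_2}).$$

Since $\omega_t$ is supported in $D(a,2t)$,
$$|\nabla^mJ(z)|+|\nabla^{m+1}f(z)|\le C(t_1+|z-a|)^{-1-m},\qquad m=0,1,2.\tag{4.3}$$
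For $t\le t'$ we have $\iint\log|z-\zeta|\,\omega_t(z)\omega_{t'}(\zeta)\,d^2z\,d^2\zeta=\log t'+O(1)$. Hence
$$\sigma^2:=\frac1{2\pi\beta}\int J\cdot\nabla f=\frac1\beta\log\frac{t_2}{t_1}+O(1)\sim\frac{\log N}{2\beta}.\tag{4.4}$$

Take $\psi=J/\rho_0$ in Proposition 4.2. By (4.3) and the hypothesis on $\rho$, $\|b\psi-J\|^2=o(\log N)$. Proposition 3.1 then gives ${\rm sd}\,A[f-\mathcal P(b\psi)]=o(\sigma)$. The integrand defining $J$ is $C/t$ times a field satisfying the hypotheses of Proposition 4.1 with $\ell=t$. Since $Q_\psi$ is linear in $\psi$,
$${\rm sd}\,Q_\psi\le C(\log N)^3\int_{t_1}^\infty\frac{dt}{t^2}\le C .$$
So $\varepsilon_1=o(\sigma)$. By (4.2) and (4.3),
$$A[\psi\cdot\nabla f]=\int b\psi\cdot\nabla f+O(L/t_1^2),\qquad\int b\psi\cdot\nabla f=2\pi\beta\sigma^2+o(\log N).$$
So $\varepsilon_2=o(\sigma^2)$. Replacing $k$ by $k/\sigma$ in Proposition 4.2 shows that the conclusions of the theorem hold for $A[f]$.

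Finally put $h=(\eta*\log|\cdot|)(\cdot-a)$ and write
$$\log|\cdot-a|-f=\big(\log|\cdot-a|-h\big)+\big(h-\log|\cdot|*\omega_{t_1}\big)+\log|\cdot|*\omega_{t_2}.$$
We bound the variances of the three corresponding statistics.

- The first term has bounded $L^2$ norm, so (2.12) gives $O(1)$.
- The second has Dirichlet integral $O(\log t_1)$, so Theorem 1.1 gives $O(\log\log N)$.
- In the original units the third is, up to a constant, a smooth function of logarithmic growth, which does not depend on $N$ if the curve is fixed in those units. Split it into a $C_c^\infty$ function and a function vanishing near $\overline G$. Theorem 1.1, (2.12) and (A3) give $O(1)$.

All three are $o(\log N)$, and the theorem follows. ∎

## 5 THE DIPOLE MOMENT STATISTIC AND THE SUSCEPTIBILITY

We return to the original units. Let $P_x=\sum_j{\rm Re}\,\lambda_j$ and $P_y=\sum_j{\rm Im}\,\lambda_j$. With a hard wall, differentiation with respect to a uniform applied field expresses the susceptibility as
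$$\chi_{xx}=\frac\beta{|G|}\,{\rm Var}\,P_x,\qquad\chi_{yy}=\frac\beta{|G|}\,{\rm Var}\,P_y .$$
Suppose that $G$ is also a Jordan domain. Let
$$\Psi(\zeta)=r_G\,\zeta+a_0+\frac{a_1}\zeta+\frac{a_2}{\zeta^2}+\cdots$$
map $|\zeta|>1$ conformally onto the exterior of $G$, where $r_G>0$ is the logarithmic capacity.

**Proposition 5.1** *Let $0<\beta\le2$, let $G$ be a Jordan domain with a hard wall, and assume (A1) and (A2). Then the centred vector $(P_x,P_y)$ is asymptotically Gaussian, and*
$$\lim_{N\to\infty}\chi_{xx}=\frac{r_G(r_G+{\rm Re}\,a_1)}{|G|},\qquad\lim_{N\to\infty}\chi_{yy}=\frac{r_G(r_G-{\rm Re}\,a_1)}{|G|}.\tag{5.1}$$

*Proof.* Theorem 1.2 applies to every real linear function on $G$, so we need only evaluate (1.2). By (3.10), a function in $\mathcal D$ vanishing on $G$ can be cut off near $\overline G$ with arbitrarily small error in the Dirichlet norm. So for smooth $f$, the function $f^G$ is given outside $G$ by the bounded solution of the Dirichlet problem. For $f={\rm Re}\,\lambda$ this is
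$$f^G(\Psi(\zeta))={\rm Re}\big(\Psi(\zeta)-r_G\zeta+r_G/\zeta\big),$$
with Dirichlet integral $\pi|r_G+a_1|^2+\pi\sum_{n\ge2}n|a_n|^2$ over the exterior.

The interior contributes $|G|$, which equals $\pi r_G^2-\pi\sum_{n\ge1}n|a_n|^2$ by the area theorem. The sum is $2\pi r_G(r_G+{\rm Re}\,a_1)$, and the first formula follows. Rotating $G$ through a right angle changes the sign of $a_1$, which gives the second. ∎

For an ellipse with axes of length $L_x$ and $L_y$ we have $r_G=(L_x+L_y)/4$ and $a_1=(L_x-L_y)/4$. Therefore
$$\lim_{N\to\infty}\chi_{xx}=\frac{L_x+L_y}{2\pi L_y},\qquad\lim_{N\to\infty}{\rm Var}\,P_x=\frac{L_x(L_x+L_y)}{8\beta}.\tag{5.2}$$
The second formula is equation (4.3) of [4], obtained there from macroscopic electrostatics. With $L_x=2$ and $L_y\to0$ it reduces to the dipole variance $1/2\beta$ computed in [4] for the Gaussian ensemble.

For a square, $a_1=0$ and (5.1) gives the limiting susceptibility $\Gamma(1/4)^4/16\pi^3\approx0.348$, compared with $1/\pi\approx0.318$ for a disc. In general the area theorem shows that $\lim(\chi_{xx}+\chi_{yy})=2r_G^2/|G|\ge2/\pi$, with equality only for the disc.
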